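\documentclass[a4paper,11pt]{article}
\usepackage[]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,booktabs,enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tO}{\widetilde{O}}

\title{Splitting Outcomes Into Regressors and Instruments:\\Lower Bounds and Exact Rates\\for Individual Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual treatment effects in a short panel can be estimated by using some of the $m$ pretreatment outcomes as regressors and the remaining outcomes as instruments. We determine how much can be gained by choosing this split well. The model has a fixed number of interactive fixed effects, bounded loadings, independent shocks and no covariates. With normal shocks, and at any sample size, no rule for choosing the split brings the mean squared error of the unregularised estimator below order $m^{-3/4}$. When the factors are strong, the loadings are in general position and the number of individuals grows before $m$ does, we obtain exact rates without normality. A random split of the best size has error of order $m^{-1/2}$. Leave-one-out cross-validation over all splits has error of order $m^{-2/3}$. A different feasible rule, which minimises the mean square of the estimated effects, attains the bound $m^{-3/4}$. All three are polynomially worse than the error of order $m^{-1}$ available with known loadings. That benchmark is attained, including its constant, by averaging slightly more than $\sqrt m$ regressions on disjoint sets of outcomes.
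\end{abstract}

\section{Introduction}

Microeconomic panels tend to be short, but they often record many outcomes for each person. If these outcomes respond to the same few unobserved characteristics, some can stand in for the characteristics and others can serve as instruments for the resulting measurement error. The idea underlies quasi-differencing \citep{holtz1988,ahn2013} and proximal causal inference \citep{miao2018,imbens2021,deaner2021}, where the target is usually a common coefficient or an average effect.

\citet{tian2021} uses it to estimate the treatment effect of each individual. The division of the outcomes then matters even in an arbitrarily large sample, because an individual's own shocks enter the estimate and can only be averaged across outcomes. Tian chooses the regressors by leave-one-out prediction error, or alternatively averages over several choices. He suggests that consistency can be obtained by letting the number of regressors grow slowly relative to the sample size, and he leaves better selection and averaging schemes as an open problem.

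Adding regressors has a cost. Once they outnumber the unobserved characteristics, their coefficients are no longer identified \citep{imbens2021,deaner2021}, and unidentified instrumental variables coefficients have random limits \citep{phillips1989}. This randomness drops out of the probability limit of an average effect, but it remains in every individual estimate. One might hope that among exponentially many splits there is one for which it is negligible. The existing limit theory concerns a fixed specification and does not answer this question.

This paper answers it. Let $m$ be the number of pretreatment outcomes. Table \ref{tab} gives the order of the mean squared error of the estimated individual effect. The entries refer to two-stage least squares with a fixed number of strong factors, bounded loadings in general position, independent shocks and no covariates, when the number of individuals tends to infinity before $m$ does. Each entry is both an upper and a lower bound.

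\begin{table}[htbp]
\centering
\caption{Exact Rates}\label{tab}
\begin{tabular}{lcc}
\toprule
Procedure & Error & Propositions\\
\midrule
One random split of the best size & $m^{-1/2}$ & \ref{p:lower}, \ref{p:avg}\\
Cross-validation over all splits & $m^{-2/3}$ & \ref{p:cv}\\
Best split in the realised sample & $m^{-3/4}$ & \ref{p:lower}, \ref{p:best}\\
Average over small disjoint sets of regressors & $m^{-1}$ & \ref{p:avg}\\
\bottomrule
\end{tabular}
\end{table}

The main result is the third row. Its lower bound holds for all splits at once, so it applies even to a rule that knows the true parameters. With normal shocks it holds at every sample size. The matching upper bound is attained by a feasible, though exhaustive, search. Thus Tian's selection rule can be improved by a factor of order $m^{1/12}$ and no more, and the improved rule is still worse than averaging by a factor of order $m^{1/4}$. To our knowledge, no rates were previously available for data-driven splits with redundant regressors. The lower bounds concern unregularised instrumental variables regressions. As the last row shows, they do not apply to all estimators.

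Section \ref{s:theory} sets out the model, states the results and compares them with earlier work. Section \ref{s:con} concludes, and the appendix contains the proofs.

\section{Theory}\label{s:theory}

\subsection{Set Up}

There are $N_0$ untreated and $N_1$ treated individuals, and $N=N_0+N_1$. One posttreatment outcome $y_i$ is of interest. The other outcomes are indexed by $j\in[n]=\{1,\dots,n\}$, and the first $m$ of them are observed before treatment. With $K$ outcomes in each of $T$ periods, of which $T_0$ precede treatment, $m=KT_0$ and $n=KT-1$. For an individual in group $d\in\{0,1\}$,
\begin{equation}
Y_{ij}=\mu_i'\lambda_j^d+\varepsilon_{ij},\qquad y_i=\mu_i'b_d+\sigma_d\varepsilon_{i0},
\end{equation}
where $\mu_i\in\mathbb R^f$ is unobserved and $\lambda_j^0=\lambda_j^1$ for $j\le m$. The individual treatment effect is $\bar\tau_i=\mu_i'\delta$, where $\delta=b_1-b_0$.

Let $\Phi_d$ be the value of $\E\mu_i\mu_i'$ in group $d$. The matrix $\Lambda_Q^d$ has rows ${\lambda_j^d}'$, $j\in Q$. We omit the superscript when $Q\subseteq[m]$, and write $\Lambda=\Lambda_{[m]}$. Norms are Euclidean or spectral.

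\begin{assume}\label{a:shock}
Individuals are independent, and identically distributed within each group. The variables $\mu_i,\varepsilon_{i0},\dots,\varepsilon_{in}$ are mutually independent with finite fourth moments. The shocks have mean zero and variance one.
\end{assume}

\begin{assume}\label{a:bound}
The number $f$ and a constant $M$ do not depend on $m$, and
\begin{enumerate}[label=\arabic*)]
\item $m\le n\le Mm$;
\item $\|\lambda_j^d\|\le M$, $\|b_d\|\le M$ and $\|\delta\|\ge1/M$;
\item $\sigma_d$ and the eigenvalues of $\Phi_d$ lie in $[1/M,M]$.
\end{enumerate}
\end{assume}

The next assumption is not needed for the finite-sample lower bounds.

\begin{assume}\label{a:rank}
$\Lambda'\Lambda\succeq(m/M)I$. For each $d$, any $f$ of the vectors $\lambda_1^d,\dots,\lambda_n^d$ are linearly independent, and $N_d\ge N/M$.
\end{assume}

\begin{remark}
The distribution of $\mu_i$ may differ between the groups, so treatment may be selected on unobservables. Unit shock variances amount to a choice of scale for each outcome, to which two-stage least squares predictions are invariant. Relative to \citet{tian2021}, we omit covariates and take the shocks to be independent across outcomes as well as periods. His baseline simulations have this independence, and it makes the instruments valid for every split.
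\end{remark}

Throughout, $c$ and $C$ are positive constants that depend only on $f$ and $M$ and may change between occurrences. An event holds \emph{with high probability in large panels} if its probability satisfies $\lim_{m\to\infty}\liminf_{N\to\infty}\Prob=1$.

\subsection{Estimation}

A \emph{specification} consists of a set of regressors $P\subseteq[m]$ and a set of instruments $Q\subseteq[n]\setminus P$, with sizes $p$ and $q$ satisfying $1\le p\le\min(q,N_0,N_1)$. It is a \emph{split} if $Q=[n]\setminus P$. Within group $d$, stack the regressors in $Z$, the instruments in $R$ and the outcome of interest in $y$. The estimator of \citet{tian2021} is
\begin{equation}\label{e:gmm}
\widehat\gamma_d=(Z'RWR'Z)^{-1}Z'RWR'y,\qquad
\widehat\tau_i=Y_{iP}'\widehat\gamma,\qquad \widehat\gamma=\widehat\gamma_1-\widehat\gamma_0,
\end{equation}
where $W$ is positive definite. Unless stated otherwise, $W=(R'R)^{-1}$, which gives two-stage least squares.

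We evaluate $\widehat\tau_i$ by its mean squared error for a new individual from the pooled population, conditional on the sample:
\begin{equation}\label{e:loss}
L=\|\widehat\gamma\|^2+(\Lambda_P'\widehat\gamma-\delta)'\Phi(\Lambda_P'\widehat\gamma-\delta),\qquad \Phi=\frac{N_0\Phi_0+N_1\Phi_1}{N}.
\end{equation}
Define $L_d$ by the same formula with $(\widehat\gamma_d,b_d,\Phi_d)$ in place of $(\widehat\gamma,\delta,\Phi)$. Then $\sigma_d^2+L_d$ is the prediction error of the regression in group $d$. For a split we write $L(P)$ and $L_d(P)$.

The benchmark is
\[
v=\delta'(\Lambda'\Lambda)^{-1}\delta,
\]
the error of the least squares factor score when the parameters are known. Under Assumptions \ref{a:bound} and \ref{a:rank}, $v$ is of order $1/m$. If $\mu_i\sim N(0,\Phi)$ and the shocks are normal, no function of the individual's pretreatment outcomes has error below $\delta'(\Phi^{-1}+\Lambda'\Lambda)^{-1}\delta=(1+o(1))v$.

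Our starting point is a version of the limit theory of \citet{phillips1989} that holds jointly over splits. Call a matrix \emph{symmetric Gaussian} if it is symmetric, has zero diagonal, and has independent $N(0,1)$ entries above the diagonal. Let $G^0,G^1$ be $n\times n$ symmetric Gaussian matrices and let $g^0,g^1\sim N(0,I_n)$, all independent. Let $\Pi^d_Q$ project onto the column space of $\Lambda_Q^d$, and put $v_P(b)=b'(\Lambda_P'\Lambda_P)^{-1}b$.

\begin{prop}\label{p:limit}
Let Assumptions \ref{a:shock}--\ref{a:rank} hold, and let $N\to\infty$ with $m$ fixed. Jointly over $d$ and all splits with $p\ge f$, $\widehat\gamma_d$ converges in distribution to
\begin{equation}\label{e:limit}
\gamma_d(P)=\underset{\gamma:\ \Lambda_P'\gamma=b_d}{\arg\min}\ \bigl\|(I-\Pi_Q^d)(\sigma_dg_Q^d-G^d_{QP}\gamma)\bigr\|.
\end{equation}
The limits of $L(P)$ and $L_d(P)$ are $\|\gamma_1(P)-\gamma_0(P)\|^2$ and $\|\gamma_d(P)\|^2$. If $q\ge p+2$, then
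\begin{equation}\label{e:mean}
\E\|\gamma_1(P)-\gamma_0(P)\|^2=v_P(\delta)+\frac{p-f}{q-p-1}\sum_{d=0}^1\bigl(\sigma_d^2+v_P(b_d)\bigr).
\end{equation}
\end{prop}

The first term in \eqref{e:mean} falls as regressors are added. The second comes from fitting $p-f$ unidentified coefficients to sampling noise, and it persists however large $N$ is.

\subsection{Lower Bounds}

Formula \eqref{e:mean} describes a split chosen in advance. The next result limits the gain from choosing after seeing the data.

\begin{prop}\label{p:lower}
Let Assumptions \ref{a:shock} and \ref{a:bound} hold with normal shocks, and let $N_0,N_1$ be arbitrary. For each specification and group, fix a weighting matrix, which may depend on any of the data except the outcomes $y_i$. Fix also a list of at most $e^{\sqrt m}$ specifications, independently of the sample. With probability at least $1-Ce^{-\sqrt m}$, the following hold simultaneously.
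\begin{enumerate}[label=(\roman*)]
\item Every specification on the list has $L\ge c\,(1/p+p/m)\ge c\,m^{-1/2}$.
\item Every split has
\[
L\ge c\Bigl[\frac1p+\Bigl(\frac pm\Bigr)^3\Bigr]\ge c\,m^{-3/4}
\qquad\text{and}\qquad
L_0+L_1\ge c\Bigl[\frac1p+\Bigl(\frac pm\Bigr)^2\Bigr].
\]
\item Every specification has $L\ge c\,(\log m)/m$.
\end{enumerate}
Under Assumptions \ref{a:shock}--\ref{a:rank} without normality, (i) for lists of splits and (ii) hold for two-stage least squares with high probability in large panels.
\end{prop}

By (i), comparing as many as $e^{\sqrt m}$ randomly drawn splits cannot improve the rate of a single split of the right size. By (iii), one specification cannot reach the benchmark even if it is free to discard instruments.

\begin{remark}
No restriction on the growth of $p$ relative to $N$ alone ensures consistency as $p\to\infty$, contrary to the suggestion in a footnote to Section 2.3 of \citet{tian2021}. Take $T=3$ and $T_0=2$, and use the $K$ outcomes of one pretreatment period as regressors. Then $p=m/2$. With normal shocks, (ii) gives $L\ge c$ with probability tending to one as $K\to\infty$, however fast $N$ grows.
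\end{remark}

\subsection{Model Selection}

Let $\widehat\gamma_{d,-i}$ be the estimate computed without individual $i$, and let $d_i$ be that individual's group. Applied to all splits and all individuals, Tian's rule selects a minimiser $\widehat P$ of
\[
\mathrm{CV}(P)=\frac1N\sum_{i=1}^N\bigl(y_i-Y_{iP}'\widehat\gamma_{d_i,-i}\bigr)^2 .
\]

\begin{prop}\label{p:cv}
Under Assumptions \ref{a:shock}--\ref{a:rank}, with high probability in large panels,
\[
c\,m^{2/3}\le|\widehat P|\le C\,m^{2/3}\qquad\text{and}\qquad c\,m^{-2/3}\le L(\widehat P)\le C\,m^{-2/3}.
\]
\end{prop}

In particular, the selected number of regressors does not estimate $f$. Cross-validation looks for a split whose unidentified coefficients happen to be small in both groups, which imposes about $2p$ conditions. For the treatment effect it is enough that they nearly agree between the groups, which imposes about $p$ conditions. This suggests a different rule. Let $\widetilde P$ minimise
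\[
D(P)=\frac1N\sum_{i=1}^N\widehat\tau_i^{\,2}
\]
over splits with $p\ge\sqrt m$. The size restriction eventually ensures that $p\ge f$. The true effects then contribute the same amount to every $D(P)$ in the limit, and only the noise differs.

\begin{prop}\label{p:best}
Under Assumptions \ref{a:shock}--\ref{a:rank}, with high probability in large panels,
\[
c\,m^{-3/4}\le\min_{\text{splits }P}L(P)\le L(\widetilde P)\le C\,m^{-3/4}.
\]
\end{prop}

The upper bound is the hardest part of the paper. Moving an outcome into $P$ adds a condition to be met, and it also changes all the other conditions by removing an instrument. We first isolate a pool of about $m^{7/8}$ outcomes whose leading error terms nearly agree between the groups. We then show that a subset of the pool of size $\lfloor m^{3/4}\rfloor$ also cancels most of the remaining error.

\subsection{Model Averaging}

Draw $B$ disjoint subsets of $[m]$, each of size $p$, uniformly at random and independently of the sample. Use each in turn as the regressors of a split, and take the simple average of the $B$ estimates. Let $\bar L$ be the loss \eqref{e:loss} of the averaged coefficient vector.

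\begin{prop}\label{p:avg}
Let Assumptions \ref{a:shock}--\ref{a:rank} hold, with $p/\log m\to\infty$, $p/m\to0$ and $1\le B\le m/p$. With high probability in large panels,
\[
\bar L=\frac{1+o(1)}{B}\Bigl[\frac mp\,v+(\sigma_0^2+\sigma_1^2)\frac pn\Bigr].
\]
For $B=1$ and $p$ of order $\sqrt m$, this is of order $m^{-1/2}$. For $B=\lfloor m/p\rfloor$, it equals $(1+o(1))v$ if and only if $p=o(\sqrt m)$.
\end{prop}

For example, about $\sqrt m\log m$ regressions per group, each with about $\sqrt m/\log m$ regressors, attain the benchmark. This requires no search, no estimated averaging weights and no estimate of $f$.

\subsection{Related methods}

\subsubsection{Redundant proxies}

\citet{phillips1989} and \citet{choi1992} derive random limits for partially identified instrumental variables estimators, and Proposition \ref{p:limit} adapts their argument. The closest work in the present setting is that of \citet{imbens2021} and \citet{deaner2021}, who observe that surplus proxies leave the coefficients unidentified. The former use regularised GMM to target the solution of minimum norm, and the latter uses rank restrictions and penalisation. Both take the two sets of proxies as given and study average effects. Their estimators are not of the form \eqref{e:gmm} and are not subject to our lower bounds. Propositions \ref{p:lower}--\ref{p:best} show how far selection can go without such modifications.

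\subsubsection{Selecting and averaging instruments}

\citet{donald2001} select instruments, and \citet{lee2021} average over subsets of instruments, for a given identified equation. In proximal inference, \citet{jung2026} searches over splits of blocks of proxies and aggregates the resulting estimates. Our question differs in that every split with $p\ge f$ is valid, and the choice among them determines an individual-level error that does not vanish with $N$.

\subsubsection{Random balancing problems}

Proposition \ref{p:best} is related to the problem of balancing Gaussian vectors, which \citet{turner2020} study by moment methods. There the constraints are linear and fixed in advance. Here they are quadratic in the random matrix and are indexed by the selected set. We borrow from \citet{frieze1990} the use of concentration to strengthen a weak second moment bound. The pool is built with the standard minorisation coupling \citep{nummelin1978}.

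\section{Conclusion}\label{s:con}

In large panels with independent shocks and strong factors, choosing one split of the outcomes by cross-validation gives individual effects with mean squared error of order $m^{-2/3}$. The best possible choice gives $m^{-3/4}$, while averaging small disjoint regressions attains the known-loading benchmark of order $m^{-1}$.

Several questions remain. First, the upper bounds let $N$ grow before $m$, and we have not determined how large $N$ must be. Second, we do not know whether the bound in Proposition \ref{p:lower}(iii) is attained. Third, the rules in Propositions \ref{p:cv} and \ref{p:best} search over exponentially many splits, and we do not know whether a split with error of order $m^{-3/4}$ can be found in polynomial time. Finally, the constants in the selection results are not optimised, so these results do not rank the procedures when $m$ is small.

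\begin{appendices}
\section{Proofs}

We use two standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ \citep[Corollary 5.35]{vershynin2012}. By symmetrisation, an $l\times l$ symmetric Gaussian matrix has norm at most $C(\sqrt l+t)$, with the same exceptional probability.
\item If $X$ is a standard Gaussian vector and $\mathcal E$ is a Borel set, then $\Prob(X\in\mathcal E)\,\Prob(\mathrm{dist}(X,\mathcal E)\ge t)\le e^{-t^2/4}$ \citep{maurey1991}.
\end{enumerate}
For $p\ge f$, let $U$ be a $p\times(p-f)$ matrix with orthonormal columns in $\ker\Lambda_P'$. Under Assumption \ref{a:rank} these columns span the kernel, and we put
\[
\gamma_d^*=\Lambda_P(\Lambda_P'\Lambda_P)^{-1}b_d,\qquad \xi_d=\gamma_d(P)-\gamma_d^*\in\ker\Lambda_P'.
\]
Within a group, $E_P$ is the matrix of the shocks in $Z$, and $\varepsilon_0$ is the vector of the shocks $\varepsilon_{i0}$.

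\begin{proof}[Proof of Proposition \ref{p:limit}]
Let $V=\Lambda_P(\Lambda_P'\Lambda_P)^{-1}$ and write $\gamma=\gamma_d^*+Ux+N_d^{-1/2}Va$. Then
\[
\frac{R'(y-Z\gamma)}{\sqrt{N_d}}=\frac{R'(\sigma_d\varepsilon_0-E_P\gamma_d^*)}{\sqrt{N_d}}-\frac{R'E_PU}{\sqrt{N_d}}\,x-\frac{R'ZV}{N_d}\,a ,
\]
so the estimator solves a weighted least squares problem in $(x,a)$.

By the central limit theorem, the sums $N_d^{-1/2}\sum_i\varepsilon_{ij}\varepsilon_{ik}$, $0\le j<k\le n$, converge to independent standard normal variables, jointly with the sums $N_d^{-1/2}\sum_i\mu_i\varepsilon_{ij}$. The former limits define $g^d$ and $G^d$. Up to terms in the column space of $\Lambda^d_Q$, the response above converges to $\sigma_dg^d_Q-G^d_{QP}\gamma_d^*$, and the matrix multiplying $x$ converges to $G^d_{QP}U$. The matrix multiplying $a$ converges to $\Lambda_Q^d\Phi_d$. The weight $N_dW$ converges to $(I+\Lambda_Q^d\Phi_d{\Lambda_Q^d}')^{-1}$, which preserves that column space and is the identity on its orthogonal complement.

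Let the columns of $U_Q$ be an orthonormal basis of this complement. Then $H_d=U_Q'G^d_{QP}U$ is a $(q-f)\times(p-f)$ standard Gaussian matrix. The limiting design therefore has full column rank almost surely, and the continuous mapping theorem applies. Minimising over $a$ removes the component in the column space of $\Lambda_Q^d$ and leaves \eqref{e:limit}. The limits of the losses follow from $\Lambda_P'\gamma_d(P)=b_d$.

Since $U'\gamma_d^*=0$, the vector $U_Q'(\sigma_dg^d_Q-G^d_{QP}\gamma_d^*)$ is independent of $H_d$. Hence, independently across groups,
\begin{equation}\label{e:xi}
U'\xi_d\mid H_d\ \sim\ N\bigl(0,\ (\sigma_d^2+v_P(b_d))(H_d'H_d)^{-1}\bigr).
\end{equation}
Moreover,
\begin{equation}\label{e:pyth}
\|\gamma_1(P)-\gamma_0(P)\|^2=v_P(\delta)+\|\xi_1-\xi_0\|^2 .
\end{equation}
The inverse Wishart mean $\E\,\mathrm{tr}(H_d'H_d)^{-1}=(p-f)/(q-p-1)$ now gives \eqref{e:mean}.
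\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
We may assume that $m$ is large. Since $\|\delta\|\le M\sqrt p\,\|\widehat\gamma\|+\|\Lambda_P'\widehat\gamma-\delta\|$, every specification satisfies
\begin{equation}\label{e:det}
c/p\le L\le C(L_0+L_1).
\end{equation}
This proves all three parts for $p<\sqrt m$. Let $p\ge\sqrt m$, and put $k=p-f\ge p/2$.

Condition on everything except the shocks $\varepsilon_{i0}$. In group $d$ we have $\widehat\gamma_d=Ay$, where $A$ is now fixed, $AZ=I$ and $A=A\Pi_R$, with $\Pi_R$ the projection onto the columns of $R$. Thus $\widehat\gamma_d$ is normal with covariance $\sigma_d^2AA'$, and the Gauss--Markov inequality gives $AA'\succeq(Z'\Pi_RZ)^{-1}$. Given also $(I-UU')\widehat\gamma_d$, the precision matrix of $U'\widehat\gamma_d$ is therefore at most $\sigma_d^{-2}S_d$, where
\[
S_d=U'Z'\Pi_RZU=(E_PU)'\Pi_R(E_PU).
\]
The conditional density of $U'\widehat\gamma_d$ is consequently at most $(2\pi\sigma_d^2)^{-k/2}(\det S_d)^{1/2}$.

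The matrix $E_PU$ is standard Gaussian and independent of $R$. So $S_d$ is Wishart with at most $n$ degrees of freedom, and $\E(\det S_d)^{1/2}\le(\E\det S_d)^{1/2}\le n^{k/2}$. A ball of radius $\sqrt t$ in $\mathbb R^k$ has volume at most $(2\pi et/k)^{k/2}$. The two estimates are conditionally independent, and $S_0$ and $S_1$ are independent. Since $L\ge\|U'\widehat\gamma_1-U'\widehat\gamma_0\|^2$ and $L_d\ge\|U'\widehat\gamma_d\|^2$, we obtain
\begin{equation}\label{e:ball}
\Prob(L\le t)\le(Cmt/p)^{k/2},\qquad \Prob(L_0+L_1\le t)\le(Cmt/p)^{k}.
\end{equation}

(i) Take $t=cp/m$ with $c$ small. The first probability in \eqref{e:ball} is then at most $e^{-2p}\le e^{-2\sqrt m}$. Sum over the list and combine with \eqref{e:det}.

(ii) There are at most $(em/p)^p$ splits of size $p$. Take $t=c(p/m)^3$ in the first bound and $t=c(p/m)^2$ in the second. For small $c$, each union bound is at most $(Cc)^{k/2}e^p(m/p)^f\le e^{-p}$. Sum over $p\ge\sqrt m$ and combine with \eqref{e:det}.

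(iii) For $p\le C_1m/\log m$, use \eqref{e:det}. For larger $p$, take $t=(\log m)/m$. Then \eqref{e:ball} gives $\Prob(L\le t)\le m^{-p/8}\le e^{-C_1m/8}$. There are at most $3^{Mm}$ specifications, so a large constant $C_1$ makes the union bound at most $e^{-m}$.

For the last statement, note that the limit in Proposition \ref{p:limit} does not depend on the distribution of the shocks. By the portmanteau theorem, the weak inequalities just proved pass from normal samples to this limit. With $c$ halved, they pass from the limit to samples with general shocks. Splits with $p<f$ are covered by \eqref{e:det}.
\end{proof}

\subsection*{Preliminaries for the upper bounds}

The constructions below take place in the limit model \eqref{e:limit}. There, ``with high probability'' refers to $m\to\infty$. We write $\tO(x)$ for a quantity with norm at most $Cx(\log m)^C$, uniformly over the sets $P$ under consideration.

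Fix $p$ with $m^{1/2}\le p\le m^{3/4}$, and let $h^d=G^dg^d$. With high probability, all splits of size $p$ satisfy
\begin{equation}\label{e:unif}
G^d_{PQ}G^d_{QP}-qI=\tO(\sqrt{pm}),\qquad \Pi^d_QG^d_{QP}=\tO(\sqrt p),\qquad \Pi^d_Qg^d_Q=\tO(p/\sqrt m).
\end{equation}
The first two bounds follow from (G1) with $t=2\sqrt{p\log m}$ and a union bound over at most $m^p$ sets. The third follows from ${\Lambda^d_Q}'\Lambda^d_Q\succeq cmI$, $\sum_{j\le n}\lambda^d_jg^d_j=\tO(\sqrt m)$ and $\max_j|g_j^d|=\tO(1)$.

The normal equations of \eqref{e:limit} are $F_P^d(\gamma_d(P))=0$, where
\[
F^d_P(\gamma)=UU'G^d_{PQ}(I-\Pi^d_Q)(\sigma_dg^d_Q-G^d_{QP}\gamma).
\]
By \eqref{e:unif}, $H_d'H_d\succeq(m/4)I$. Hence
\begin{equation}\label{e:inv}
\|\xi-\xi_d\|\le\frac4m\|F_P^d(\gamma_d^*+\xi)\|\qquad\text{for all }\xi\in\ker\Lambda_P'.
\end{equation}
Call $P$ \emph{balanced} if $\Lambda_P'\Lambda_P\succeq pI/(4M)$, which implies $\|\gamma_d^*\|\le C/\sqrt p$. For balanced $P$, \eqref{e:unif} and $U'\gamma_d^*=0$ give
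\begin{equation}\label{e:exp}
F^d_P(\gamma_d^*+\xi)=UU'\bigl[\sigma_d(h^d_P-G^d_{PP}g^d_P)-G^d_{PQ}G^d_{QP}\xi\bigr]+\tO\Bigl(\frac{p^{3/2}}{\sqrt m}+\sqrt m+p\|\xi\|\Bigr).
\end{equation}

Chebyshev's inequality for a random half of $[m]$ shows that there is a set $\cA\subset[m]$ of size $\lfloor m/2\rfloor$ with $\Lambda_\cA'\Lambda_\cA\succeq|\cA|I/(2M)$. Fix it, and put $\cB=[n]\setminus\cA$. By the same inequality, a uniform $p$-subset of $\cA$ is balanced with probability $1-O(1/p)$.

Write
\[
h^d_\cA=u^d+r^d,\qquad u^d=G^d_{\cA\cA}g^d_\cA,\qquad r^d=G^d_{\cA\cB}g^d_\cB .
\]
Given $g^d$ and $G^d_{\cA\cA}$, the coordinates of $r^d$ are independent $N(0,\|g^d_\cB\|^2)$. By (G1), with high probability,
\begin{equation}\label{e:norms}
m/4\le\|g^d_\cB\|^2\le2n,\qquad \|u^d\|\le Cm,\qquad \|h^d\|\le Cm.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:cv}]
\emph{Step 1: a split with small prediction error.} Let $p=\lfloor m^{2/3}\rfloor$ and
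\[
\mathcal W=\{j\in\cA:\ |g_j^d|\le2\text{ and }|h_j^d|\le C_1\sqrt p\text{ for }d=0,1\}.
\]
Condition on $g^d$ and $G^d_{\cA\cA}$ for both groups. By \eqref{e:norms}, with high probability at least half of the indices in $\cA$ have $|g_j^d|\le2$ and $|u_j^d|\le C\sqrt m$ for both $d$. These indices belong to $\mathcal W$ independently, each with probability at least $cC_1^2p/m$. For a large constant $C_1$, we therefore have $|\mathcal W|\ge p$ with high probability.

Under the same conditioning and the first bound in \eqref{e:norms}, a given $p$-set lies in $\mathcal W$ with probability at most $(CC_1^2p/m)^p$. By (G1), $\max_d\|G^d_{PP}\|>C_2\sqrt p$ has probability at most $e^{-C_3p}$, where $C_3$ can be made arbitrarily large by increasing $C_2$. A union bound over $(em/p)^p$ sets shows that, with high probability, every $p$-subset of $\mathcal W$ has $\max_d\|G^d_{PP}\|\le C_2\sqrt p$.

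The law of $\mathcal W$ is invariant under permutations of $\cA$. A uniform $p$-subset $P$ of $\mathcal W$ is thus balanced with high probability. For this $P$, \eqref{e:exp} gives $\|F_P^d(\gamma_d^*)\|\le Cp$, and \eqref{e:inv} gives $\|\xi_d\|\le Cp/m$. Hence
\begin{equation}\label{e:good}
\|\gamma_0(P)\|^2+\|\gamma_1(P)\|^2\le C(1/p+p^2/m^2)\le Cm^{-2/3}.
\end{equation}

\emph{Step 2: the criterion.} Fix a large $m$. For $p\ge f$, the proof of Proposition \ref{p:limit} expresses $\widehat\gamma_d$ as a function of $N_d^{-1/2}$, sample second moments and normalised sums of products. This function is continuous on an open set that contains the limit of its arguments almost surely. The same is true for $p<f$, because $\Lambda_Q^d\Phi_d\Lambda_P'$ then has full column rank.

Finite fourth moments imply $\max_i(\|\mu_i\|^2+\sum_j\varepsilon_{ij}^2)=o_p(\sqrt N)$. Deleting one individual therefore changes the arguments by $o_p(1)$, uniformly in $i$. Uniform continuity on compact sets gives $\max_i\|\widehat\gamma_{d,-i}-\widehat\gamma_d\|=o_p(1)$. As $\widehat\gamma_d=O_p(1)$, the law of large numbers yields
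\[
\mathrm{CV}(P)=\sum_{d=0}^1\frac{N_d}N\bigl(\sigma_d^2+L_d(P)\bigr)+o_p(1)
\]
for each of the finitely many splits.

\emph{Step 3: conclusion.} Step 2, Proposition \ref{p:limit} and \eqref{e:good} imply that $L_0(\widehat P)+L_1(\widehat P)\le Cm^{-2/3}$ with high probability in large panels. The second bound in Proposition \ref{p:lower}(ii) then forces $cm^{2/3}\le|\widehat P|\le Cm^{2/3}$. Both bounds on $L(\widehat P)$ follow from \eqref{e:det}.
\end{proof}

In the next lemma and in the proof of Proposition \ref{p:best},
\[
p=\lfloor m^{3/4}\rfloor,\qquad \ell=m^{1/8},\qquad\text{so that }p\ell^2\sim m.
\]

\begin{lemma}\label{l:bal}
Fix $C_0\ge4$, and let the following be nonrandom:
\begin{itemize}
\item a set $\cS$ with $\ell p/C_0\le|\cS|\le C_0\ell p$, and $g\in\mathbb R^\cS$ with $1\le|g_j|\le2$;
\item a family $\cF$ containing at least half of the $p$-subsets of $\cS$;
\item for each $P\in\cF$, vectors $t_P,a_P\in\mathbb R^P$ with $\|t_P\|\le C_0p$ and $\|a_P\|\le C_0/\ell$.
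\end{itemize}
Let $G$ be symmetric Gaussian on $\cS$, let $X_P=G_{\cS\setminus P,P}$, and put
\[
\Psi_P=t_P-G_{PP}g_P-(X_P'X_P-\E X_P'X_P)\,a_P .
\]
Then $\min_{P\in\cF}\|\Psi_P\|\le Cp/\ell$ with probability $1-o(1)$, where $C$ and the $o(1)$ sequence depend only on $C_0$.
\end{lemma}

\begin{proof}
Put $C_1=3\exp(32C_0^2)$, and define $\beta$ by $\beta^3=2^{-16}\ell/(C_0C_1^3)$. Let
\[
\psi(s)=\begin{cases}C_1^s,&s\le p/16,\\ (C_1\beta)^s,&s>p/16.\end{cases}
\]
For a probability measure $\nu$ on $\cF$, let
\[
I_k(\nu)=\iint\psi(|P\cap P'|)^k\,d\nu(P)\,d\nu(P').
\]
We reduce the error by a factor $\beta$ in each of three rounds, using up one power of $\psi$ in each.

\emph{Step 1: the initial measure.} Let $\nu_0$ be uniform on $\cF$. Two independent draws share exactly $s$ elements with probability at most $2\binom ps(C_0/\ell)^s$. Therefore
\[
I_3(\nu_0)\le2(1+C_0C_1^3/\ell)^p+2\sum_{s>p/16}\binom ps2^{-16s}\le e^{Cp/\ell}.
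\]

\emph{Step 2: pairs of sets.} Let $x_P$ be nonrandom vectors with $\|x_P\|\le2C_0p$. Put $\eta=\sqrt p/\beta$, let $\varphi$ be the $N(0,\eta^2I_p)$ density, and define
\[
w_P=\frac{\varphi(x_P-G_{PP}g_P)}{\E\,\varphi(x_P-G_{PP}g_P)}.
\]
We claim that
\begin{equation}\label{e:pair}
\E\,w_Pw_{P'}\le\psi(s),\qquad s=|P\cap P'|.
\end{equation}
Let $T=G_{PP}g_P+\zeta$ and $\bar T=G_{P'P'}g_{P'}+\bar\zeta$, where $\zeta,\bar\zeta\sim N(0,\eta^2I)$ are independent of each other and of $G$. The left side of \eqref{e:pair} is the joint density of $(T,\bar T)$ divided by the product of its marginals, evaluated at $(x_P,x_{P'})$. We have
\[
\mathrm{Var}\,T=(\|g_P\|^2+\eta^2)I+g_Pg_P'-2\,\mathrm{diag}(g_j^2)_{j\in P},
\]
which lies between $pI$ and $9pI$ for large $m$. The same bounds hold for $\mathrm{Var}\,\bar T$.

With $J=P\cap P'$, the cross-covariance of $T$ and $\bar T$ is $\mathrm{Var}(G_{JJ}g_J)$, padded with zeros. It has rank at most $s$ and norm at most $8s$. Also $\mathrm{Var}(T\mid\bar T)\succeq\eta^2I$. Thus all canonical correlations other than the $s$ largest vanish, and these satisfy
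\[
\rho_i\le8s/p,\qquad 1-\rho_i^2\ge\eta^2/(9p)=(3\beta)^{-2}.
\]
Let $z$ and $\bar z$ be the canonical coordinates of $x_P$ and $x_{P'}$. Each has squared norm at most $4C_0^2p$. The density ratio equals
\[
\prod_{i=1}^s(1-\rho_i^2)^{-1/2}\exp\Bigl\{\frac{2\rho_iz_i\bar z_i-\rho_i^2(z_i^2+\bar z_i^2)}{2(1-\rho_i^2)}\Bigr\}.
\]
The $i$th exponent is at most $\rho_i(z_i^2+\bar z_i^2)/2$, so the exponents sum to at most $32C_0^2s$. Each prefactor is at most $3\beta$, and at most $3$ if $s\le p/16$. This proves \eqref{e:pair}.

\emph{Step 3: one round.} Suppose that $k\ge1$, that $I_k(\nu)\le\Gamma=e^{Cp/\ell}$, and that $\|x_P\|\le2C_0p$ on the support of $\nu$. We show that, with probability $1-o(1)$, there is a probability measure $\nu'$ supported within the support of $\nu$ such that
\begin{equation}\label{e:round}
I_{k-1}(\nu')\le512\,\Gamma^2,\qquad \|x_P-G_{PP}g_P\|\le3p/\beta\ \text{ on the support of }\nu'.
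\end{equation}
Under the measure $w_P\,d\Prob$, the vector $x_P-G_{PP}g_P$ has the law of $\zeta$ given $T=x_P$. Its covariance is at most $\eta^2I$. Its mean $\eta^2(\mathrm{Var}\,T)^{-1}x_P$ has norm at most $2C_0\eta^2\le\eta\sqrt p$. By Markov's inequality,
\[
\bar w_P=w_P\,\mathbf 1\{\|x_P-G_{PP}g_P\|\le2p/\beta\}
\]
has expectation at least $1/2$. Put
\[
Z_1=\int\bar w_P\,d\nu,\qquad Z_2=\iint\bar w_P\bar w_{P'}\,\psi(|P\cap P'|)^{k-1}\,d\nu\,d\nu .
\]
Then $Z_2\ge Z_1^2$, and $\E Z_2\le\Gamma$ by \eqref{e:pair}. The Cauchy--Schwarz inequality gives $\Prob(Z_1\ge1/4)\ge1/(16\Gamma)$, and Markov's inequality gives $\Prob(Z_2>32\Gamma^2)\le1/(32\Gamma)$. Hence the set of matrices
\[
\mathcal E=\{Z_1\ge1/4,\ Z_2\le32\Gamma^2\}
\]
has probability at least $1/(32\Gamma)$.

By (G2), with probability at least $1-e^{-p/\ell}$, the matrix $G$ is within Frobenius distance $C\sqrt{p/\ell}$ of some $\widetilde G\in\mathcal E$. We can choose $\widetilde G$ measurably from a countable dense subset of $\mathcal E$. Define $d\nu'=\bar w_P\,d\nu/Z_1$, with the weights evaluated at $\widetilde G$. Then $I_{k-1}(\nu')=Z_2/Z_1^2\le512\Gamma^2$. Replacing $\widetilde G$ by $G$ changes each residual by at most $Cp/\sqrt\ell$. This is less than $p/\beta$ because $\beta$ is of order $\ell^{1/3}$, and \eqref{e:round} follows.

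\emph{Step 4: three rounds.} Write $G=\sum_{k=1}^3\kappa_kG^{(k)}$, where the $G^{(k)}$ are independent symmetric Gaussian matrices, $\kappa_k=\kappa_1\beta^{1-k}$, and $\kappa_1\in[1/2,1]$ makes $\sum_{k=1}^3\kappa_k^2=1$. Define $\Psi_P^k$ as $\Psi_P$, using the sum of the first $k$ terms in place of $G$, including inside the expectation. Thus $\Psi^0_P=t_P$ and $\Psi^3_P=\Psi_P$.

The matrix $[X_P^{(1)}\ X_P^{(2)}\ X_P^{(3)}]$ is standard Gaussian with $|\cS|-p$ rows and $3p$ columns. By (G1) and a union bound, with high probability its Gram matrix is within $\tO(p\sqrt\ell)$ of its mean for every $P$. Since $\|a_P\|\le C_0/\ell$,
\[
\Psi_P^k=\Psi_P^{k-1}-\kappa_kG^{(k)}_{PP}g_P+\tO(\kappa_kp/\sqrt\ell).
\]
The last term has norm at most $\kappa_kp/\beta$ for large $m$.

Suppose that $\nu_{k-1}$ is determined by the first $k-1$ matrices, that $I_{4-k}(\nu_{k-1})\le e^{Cp/\ell}$, and that $\|\Psi_P^{k-1}\|\le2C_0\kappa_kp$ on its support. By Step 1 this holds for $k=1$. Condition on those matrices, and apply Step 3 to $G^{(k)}$ with $x_P=\Psi_P^{k-1}/\kappa_k$. With probability $1-o(1)$ we obtain $\nu_k$ with $I_{3-k}(\nu_k)\le e^{Cp/\ell}$, for a larger $C$, and with
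\[
\|\Psi_P^k\|\le4\kappa_kp/\beta=4\kappa_{k+1}p
\]
on its support. This continues the induction. Any $P$ in the support of $\nu_3$ has $\|\Psi_P\|\le4p/\beta^3\le Cp/\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:best}]
The lower bound is Proposition \ref{p:lower}(ii). For fixed $m\ge f^2$, Proposition \ref{p:limit} and the law of large numbers give $D(P)=\delta'\Phi\delta+L(P)+o_p(1)$ for every split with $|P|\ge\sqrt m$. By \eqref{e:pyth}, it therefore suffices to find, with high probability in the limit model, a balanced $P$ of size $p$ with $\|\xi_1-\xi_0\|\le Cm^{-3/8}$. By \eqref{e:inv}, this follows from
\begin{equation}\label{e:goal}
\|F_P^0(\bar\gamma_P)\|\le Cp/\ell,\qquad\text{where }\bar\gamma_P=\gamma_0^*+\xi_1.
\end{equation}
Note that $\bar\gamma_P$ is random only through $(G^1,g^1)$. We drop the superscript $0$ from $G,g,h,u,r$ and $\Pi_Q$.

\emph{Step 1: the pool.} Let $\hat g=g_\cB/\|g_\cB\|$ and $G^\perp=(I-\hat g\hat g')G_{\cB\cA}$, so that
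\[
G_{\cB\cA}=G^\perp+\hat g\,r'/\|g_\cB\|.
\]
First generate $\mathcal D=(G^1,g^1,g,G_{\cA\cA},G^\perp)$. Given $\mathcal D$, the variables $h_j$, $j\in\cA$, are independent $N(u_j,\|g_\cB\|^2)$. Let $\omega_j$ be independent uniform variables on $[-\sqrt p,\sqrt p]$, and put
\[
z_j=(\sigma_1/\sigma_0)h_j^1+\omega_j .
\]
Fix a large constant $C_1$. Call $j$ \emph{eligible} if $m/4\le\|g_\cB\|^2\le2n$, $|h^1_j|\le C_1\sqrt m$ and $|u_j|\le(C_1+2)\sqrt m$.

For eligible $j$, the conditional density of $h_j$ is at least $c/\sqrt m$ on the conditional support of $z_j$. It therefore dominates $\theta$ times the conditional density of $z_j$, where $\theta=c/\ell$. Draw independent Bernoulli$(\theta)$ coins, one for each $j\in\cA$, independently of $\mathcal D$ and $\omega$. For eligible $j$, set $h_j=z_j$ if its coin succeeds, and draw $h_j$ from the normalised remainder density otherwise. For ineligible $j$, draw $h_j$ from its normal law. This generates $h_\cA$, and hence $r$ and $G_{\cB\cA}$, with the correct joint distribution.

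Let $\cS_0$ be the set of indices with successful coins, and define
\[
\cS=\bigl\{j\in\cS_0:\ 1\le|g_j|\le2,\ |g^1_j|\le2,\ |h^1_j|\le C_1\sqrt m,\ |G_{j,\cA\setminus\cS_0}\,g_{\cA\setminus\cS_0}|\le(C_1+1)\sqrt m\bigr\}.
\]
This definition does not involve $G_{\cS_0\cS_0}$. Let $\cG$ be generated by $\cS$, the coins, $\omega$, and all of $\mathcal D$ except $G_{\cS\cS}$. Given $\cG$, the matrix $G_{\cS\cS}$ is still symmetric Gaussian.

With high probability, $|\cS_0|$ is of order $m/\ell\sim\ell p$, and
\begin{equation}\label{e:inner}
\max_{j\in\cS_0}|G_{j\cS_0}g_{\cS_0}|+\max_{j\in\cS}|G_{j\cS}g_\cS|=\tO(\sqrt{m/\ell})\le\sqrt m .
\end{equation}
Every $j\in\cS$ is then eligible, so
\begin{equation}\label{e:pool}
h_j=z_j,\qquad|\sigma_0h_j-\sigma_1h^1_j|\le C\sqrt p,\qquad|r_j|\le C\sqrt m\qquad(j\in\cS).
\end{equation}
By \eqref{e:norms} and the law of large numbers, for large $C_1$ at least a fifth of the indices in $\cA$ satisfy $1\le|g_j|\le2$, $|g_j^1|\le2$ and $|h_j^1|,|u_j|\le C_1\sqrt m$, with high probability. These indices are determined by $\mathcal D$. By \eqref{e:inner}, those with successful coins belong to $\cS$. Hence $|\cS|\ge|\cS_0|/6$ with high probability.

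\emph{Step 2: most subsets of the pool have error $O(p)$.} Call a $p$-set $P\subset\cA$ \emph{typical} if $\|G_{PP}\|$ and $\|G^1_{PP}\|$ are at most $C_2\sqrt p$, and the matrices
\[
G^1_{PQ}G^1_{QP}\qquad\text{and}\qquad G_{PQ}G_{QP}-r_Pr_P'/\|g_\cB\|^2
\]
are both within $C_2\sqrt{pm}$ of $qI$. These two matrices are functions of $\mathcal D$, and they are Wishart with $q$ and $q-1$ degrees of freedom. By (G1), for large $C_2$ each $P$ is atypical with probability at most $30^{-p}$, independently of the coins.

By Markov's inequality, with high probability at most a fraction $14^{-p}$ of the $p$-subsets of $\cS_0$ are atypical. At least a fraction $7^{-p}$ of them lie in $\cS$. So at most a fraction $2^{-p}$ of the $p$-subsets of $\cS$ are atypical. The law of $\cS$ is invariant under permutations of $\cA$, so the expected fraction of its $p$-subsets that are unbalanced is $O(1/p)$. With high probability, at least half of the $p$-subsets of $\cS$ are therefore both typical and balanced.

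Take such a $P$. Then $G_{PP}g_P$ and $G^1_{PP}g^1_P$ are $O(p)$, and $h_P^1=O(\sqrt{pm})$. Equations \eqref{e:inv} and \eqref{e:exp} with $d=1$ and $\xi=0$ give $\|\xi_1\|\le C/\ell$, and hence $\|\bar\gamma_P\|\le C/\ell$. Typicality and \eqref{e:pool} give $G^d_{PQ}G^d_{QP}\xi_1=q\xi_1+O(p)$ for both groups. Applying \eqref{e:exp} with $\xi=\xi_1$, we find
\[
0=F^1_P(\gamma_1^*+\xi_1)=UU'(\sigma_1h^1_P-q\xi_1)+O(p),\qquad F_P^0(\bar\gamma_P)=UU'(\sigma_0h_P-q\xi_1)+O(p).
\]
Subtracting and using \eqref{e:pool},
\begin{equation}\label{e:start}
\|F^0_P(\bar\gamma_P)\|\le Cp .
\end{equation}

\emph{Step 3: dependence on $G_{\cS\cS}$.} For a $p$-set $P\subset\cS$, let $X_P=G_{\cS\setminus P,P}$ and $e_P=-G_{P\cS}\,g_\cS/\|g_\cB\|$. Pad $X_P$ and $\hat g$ with zeros so that their rows are indexed by $Q$. Define a $\cG$-measurable matrix $\Omega_P$ as follows. Its rows in $\cS\setminus P$ are zero, its rows in $\cA\setminus\cS$ are those of $G_{QP}$, and its rows in $\cB$ form the matrix
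\[
G^\perp_{\cdot P}+\hat g\,(z_P-G_{P,\cA\setminus\cS}\,g_{\cA\setminus\cS})'/\|g_\cB\|.
\]
On the event \eqref{e:pool},
\[
G_{QP}=\Omega_P+\Delta_P,\qquad \Delta_P=X_P+\hat g\,e_P',
\]
and direct calculation gives
\[
\Delta_P'g_Q=-G_{PP}g_P,\qquad X_P'\Omega_P=0,\qquad X_P'\hat g=0 .
\]

By \eqref{e:inner} and \eqref{e:pool}, $e_P=\tO(\sqrt{p/\ell})$ and $\hat g'\Omega_P=O(\sqrt p)$. Conditionally on $\cG$, (G1) and a union bound show that, with high probability, all $P$ satisfy
\[
\|\Pi_QX_P\|\le\frac{C}{\sqrt m}\|\Lambda_{\cS\setminus P}'G_{\cS\setminus P,P}\|=\tO(\sqrt{p/\ell}),\qquad X_P'X_P-(|\cS|-p)I=\tO(p\sqrt\ell).
\]
In particular, $\Pi_Q\Delta_P=\tO(\sqrt{p/\ell})$. Combining these bounds with \eqref{e:unif},
\begin{align*}
G_{PQ}(I-\Pi_Q)g_Q&=\Omega_P'(I-\Pi_Q)g_Q-G_{PP}g_P+\tO(p\,\ell^{-3/2}),\\
G_{PQ}(I-\Pi_Q)G_{QP}&=\Omega_P'(I-\Pi_Q)\Omega_P+X_P'X_P+\tO(p\,\ell^{-1/2}).
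\end{align*}
Define the $\cG$-measurable vectors
\[
a_P=\bar\gamma_P/\sigma_0,\qquad t_P=UU'\bigl[\Omega_P'(I-\Pi_Q)(g_Q-\Omega_Pa_P)-(|\cS|-p)a_P\bigr].
\]
Uniformly over $P$ with $a_P=O(1/\ell)$, we have shown that
\begin{equation}\label{e:red}
F_P^0(\bar\gamma_P)=\sigma_0UU'\Bigl[t_P-G_{PP}g_P-\bigl(X_P'X_P-(|\cS|-p)I\bigr)a_P\Bigr]+\tO(p\,\ell^{-3/2}).
\end{equation}

\emph{Step 4: conclusion.} Let $\cF$ consist of the balanced $p$-subsets of $\cS$ with $\|a_P\|\le C_0/\ell$ and $\|t_P\|\le C_0p$. This family is $\cG$-measurable. Since $t_P=UU't_P$, equations \eqref{e:start} and \eqref{e:red} show that, for a large constant $C_0$, it contains every typical and balanced subset of $\cS$ with high probability. The hypotheses of Lemma \ref{l:bal} thus hold on an event in $\cG$ of probability $1-o(1)$.

Apply the lemma to $G_{\cS\cS}$ conditionally on $\cG$. With high probability, some $P\in\cF$ makes the bracket in \eqref{e:red} at most $Cp/\ell$ in norm. This proves \eqref{e:goal}.
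\end{proof}

\begin{proof}[Proof of Proposition \ref{p:avg}]
Let $P_1,\dots,P_B$ be the sets of regressors. In the limit of Proposition \ref{p:limit}, each coefficient vector satisfies $\Lambda_{P_b}'(\gamma_1(P_b)-\gamma_0(P_b))=\delta$, and the supports are disjoint. The limit of $\bar L$ is therefore
\begin{equation}\label{e:sum}
\frac1{B^2}\sum_{b=1}^B\|\gamma_1(P_b)-\gamma_0(P_b)\|^2 .
\end{equation}
The following statements hold uniformly in $b$ with high probability. Since $p/\log m\to\infty$, Hoeffding's inequality for sampling without replacement gives $\Lambda_{P_b}'\Lambda_{P_b}/p=\Lambda'\Lambda/m+o(1)$. Hence $v_{P_b}(\delta)=(1+o(1))(m/p)v$ and $v_{P_b}(b_d)=o(1)$. Since $p/m\to0$, (G1) shows that all eigenvalues of $H_d'H_d$ are $(1+o(1))n$. By \eqref{e:xi} and the exponential tail bound for $\chi^2_{p-f}$,
\[
\|\xi_1-\xi_0\|^2=(1+o(1))(\sigma_0^2+\sigma_1^2)\,p/n .
\]
Substituting into \eqref{e:pyth} and \eqref{e:sum} proves the formula. The two special cases follow because $v$ is of order $1/m$, $n$ is of order $m$, and $\lfloor m/p\rfloor\sim m/p$.
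\end{proof}

\end{appendices}

\end{document}
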